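# Sharp lower bounds for the fitted cure fraction in promotion time cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A promotion time cure model assigns a cure probability to each patient. We ask how far the average of these probabilities can be from the overall cure fraction when the model may be wrong and the smoothing parameter is arbitrary. We answer this by comparing the likelihood equation for the baseline distribution with the Bellman equation of an optimal stopping problem. On every data set with no censoring before the last failure, the fitted failure fraction is at most $\beta_1\approx1.3415$ times the observed one, where $\beta_1$ is the Hill–Kertz constant of the prophet inequality. On such data the cure fraction is underestimated by at most $\alpha\approx0.111$. Both constants are best possible and come from one explicit curve. This curve is also an asymptotic lower bound for low-rank spline fits, given sufficient follow-up and censoring independent of failure times and covariates. If such censoring may be arbitrarily heavy, the curve is the only restriction, however the smoothing parameter is chosen. For dependent censoring we find the best ratio constant in terms of the probability that a cured subject is followed past the cure threshold.

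**Keywords:** Breslow estimator, Calibration, Model misspecification, Promotion time cure model, Prophet inequality, Smoothing splines.

## 1. Introduction

Many cancer cohorts contain patients who will never experience the failure under study. The Kaplan–Meier curve then levels off, and with sufficient follow-up its plateau estimates the cure fraction $c=P(T=\infty)$. A cure regression model describes how this fraction is distributed over patients with different covariates $\mathbf x$.

Two kinds of models are in common use. A mixture cure model specifies the cure probability and the survival of susceptible subjects separately; a nonparametric version is given in [1]. A promotion time cure model [2, 3, 4] takes
$$S_{\rm pop}(t|\mathbf x)=\exp\{-e^{\eta(\mathbf x)}F(t)\},\tag{1}$$
where $F$ is a distribution function. Chen and Du [5] estimated $\eta$ in (1) by smoothing splines. They also fitted (1) to data generated from a mixture model, and left a theoretical comparison of the two models open.

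In their melanoma analysis, the plateau justifies the use of a cure model and the cure probabilities are then read from $\hat\eta$. It is natural to ask whether the two must agree. That is, how far can the *fitted cure fraction*
$$\hat c=\frac1n\sum_{i=1}^n\exp\{-e^{\hat\eta(\mathbf x_i)}\}$$
be from the plateau? For a mixture model with logistic incidence and a free intercept, the corresponding difference is zero whenever every cure status is observed, by the score equation of the intercept. Model (1) has no such identity.

The fit of (1) is a proportional hazards fit with a Breslow baseline [3, 6, 7]. Limits of misspecified proportional hazards fits were studied in [8] and [9]. A comparison of average predicted survival with the Kaplan–Meier curve was used in [10] to test a specified hazard, and calibration under non-proportional hazards was examined by simulation in [11]. We know of no earlier sharp bound on the discrepancy that holds without the model.

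We show that the lower bound is an explicit convex curve $\psi$ from optimal stopping. The fitted failure fraction $1-\hat c$ is the reward of a prophet who sees a stream of offers in advance. With complete follow-up, the observed failure fraction is at least the reward of a seller who must decide on each offer as it arrives. The comparison of these two rewards, and its constants, are due to Hill and Kertz [12], Kertz [13] and, for Poisson arrivals, Allaart [14]. Our contributions are the connection with the likelihood equations, the resulting bounds for censored data, and the proof that actual likelihood fits come arbitrarily close to them.

Section 2 contains the results. It sets up the fits in §2.1, reviews the prophet inequality in §2.2, and gives finite-sample bounds in §2.3, asymptotic bounds in §2.4, sharpness in §2.5 and a refinement for saturated fits in §2.6. Section 3 gives numerical illustrations and Section 4 a discussion. The proofs are in the Appendix.

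## 2. Methods

### 2.1. Model and fits

The data are $(t_i,\delta_i,\mathbf x_i)$, $i=1,\dots,n$, where $\delta_i=1$ marks an observed failure. Let $s_1<\dots<s_N$ be the distinct failure times, with $N\ge1$. Let $d_j$ be the number of failures at $s_j$ and $R_j=\{i:t_i\ge s_j\}$ the risk set. The estimator of [5] minimizes
$$-\frac1n\Big\{\sum_i\delta_i\eta(\mathbf x_i)+\sum_jd_j\log p_j-\sum_ie^{\eta(\mathbf x_i)}F(t_i)\Big\}+\lambda J(\eta),\tag{2}$$
where $F$ has jumps $p_j$ at $s_j$ and $\sum_jp_j=1$. The function space contains the constants, and the penalty $J$ is unchanged when a constant is added to $\eta$. Subjects in $\mathcal C=\{i:\delta_i=0,\ t_i\ge s_N\}$ have $F(t_i)=1$, so they enter (2) as cured.

Multiplying all $p_j$ by a constant can be offset by shifting $\eta$. Hence a minimizer of (2) is also a minimizer over all positive vectors $(p_j)$. Writing $\hat\theta_i=e^{\hat\eta(\mathbf x_i)}$ and differentiating gives the Breslow jumps $\hat p_j=d_j/W_j$, so that
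$$\sum_{j=1}^N\frac{d_j}{W_j}=1,\qquad W_j=\sum_{i\in R_j}\hat\theta_i.\tag{3}$$

We call any positive vector $(\hat\theta_i)$ satisfying (3) a *fit*, and put $\hat c=n^{-1}\sum_ie^{-\hat\theta_i}$. This covers every minimizer of (2), however $\lambda$ is selected. It also covers the *linear fit*, which is the unpenalized fit with $\eta$ linear in $\mathbf x$. We never assume that (1) is true.

### 2.2. A prophet inequality

For $y\ge0$ let
$$g(y)=\inf_{\theta\ge0}(e^{-\theta}+\theta y).$$
Thus $g(y)=y-y\log y$ on $[0,1]$ and $g(y)=1$ for $y\ge1$. For $h>0$ define $a(h)>0$ by
$$\int_0^h\frac{dy}{a(h)+g(y)}=1.\tag{4}$$
There is a unique solution because $1/g$ is not integrable at zero. It is continuous and increasing in $h$, and $a(h)\le h$. For $0<q\le1$ and $0\le c\le1$ put
$$\psi_q(c)=\sup_{0<h\le1/q}\{c\,g(qh)-(1-c)a(h)\},\qquad\beta_q=1+a(1/q).\tag{5}$$
The function $\psi_q$ is convex, nondecreasing and Lipschitz. We write $\psi=\psi_1$ and set $\psi(c)=0$ for $c<0$. Let $\alpha=a(h_0)$, where $h_0\in(0,1)$ solves $a(h_0)+g(h_0)=1$, and let $\gamma=e/(e-1)$. Numerically,
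$$\beta_1\approx1.3415,\qquad\alpha\approx0.111,\qquad\gamma\approx1.582.$$

A *population* is a pair $(\Theta,U)$ in which $\Theta>0$ is integrable and $U$ has a subprobability density $f$ on $(0,1)$, with the remaining mass $c\in(0,1)$ at infinity. The analogue of the sum in (3) is
$$B=\int_0^1\frac{f(u)}{w(u)}\,du,\qquad w(u)=E(\Theta;\,U\ge u),$$
where $E(Z;A)$ means $E\{ZI(A)\}$.

**Lemma 2.1**

(a) *If a population has $B\ge1$, then for every $h>0$*
$$h\,E(\Theta;\,U=\infty)\le E\{a(h)+e^{-\Theta};\,U<\infty\},\tag{6}$$
*and $Ee^{-\Theta}\ge\psi(c)$.*

(b) *For every $c\in(0,1)$ there is a population with $B=1$ and $Ee^{-\Theta}=\psi(c)$, in which $\Theta$ is a nonincreasing function of $U$.*

(c) *For all $c\in[0,1]$,*
$$1-\psi(c)\le\beta_1(1-c),\qquad\psi(c)\ge c-\alpha,\qquad\psi(c)\ge c^{\gamma},\tag{7}$$
*and none of the three constants can be decreased.*

Given a positive integrable function $\vartheta$ on $(0,1)$, we denote the following population by $(\vartheta,c)$. Draw $V$ uniformly on $(0,1)$ and put $\Theta=\vartheta(V)$. Put $U=V$ if $V<1-c$, and $U=\infty$ otherwise. Then
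$$B=\int_0^{1-c}\frac{dv}{w(v)},\qquad w(v)=\int_v^1\vartheta.$$

This special case explains the link with optimal stopping. Suppose $\vartheta$ is bounded and nonincreasing. Let offers with values in $[0,1]$ arrive over one unit of time as a Poisson process, with offers above $v$ arriving at rate $\vartheta(v)$. The expected largest offer is $1-\int_0^1e^{-\vartheta}$. By [15], a seller with time $t$ remaining has optimal expected reward $v(t)$, where $v'=w(v)$ and $v(0)=0$. So $B\ge1$ says exactly that the seller's reward is at most $1-c$.

Lemma 2.1 is therefore a Poisson form of the comparison in [12, 13, 14], and (4) comes from the differential equation of [13]. We include a short proof because we need (6) and the extremal populations.

### 2.3. Finite-sample bounds

Let $\hat S_0=1$ and $\hat S_j=\prod_{l\le j}(1-d_l/|R_l|)$. The Kaplan–Meier plateau is $c_{\rm KM}=\hat S_N$. For a given fit define
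$$\Delta=\max_{1\le j\le N}\ \max_{z\ge0}\Big\{\hat S_{j-1}\frac{|\{i\in R_j:\hat\theta_i\le z\}|}{|R_j|}-\frac{|\{i:\hat\theta_i\le z\}|}{n}\Big\}.$$
This nonnegative statistic depends on the fit only through its ranking of the subjects. It is positive only if some risk set, after Kaplan–Meier reweighting, contains more low-risk subjects than entered the study.

**Theorem 2.1** *For every data set and every fit,*
$$\hat c\ge\psi(c_{\rm KM}-\Delta)\qquad\text{and}\qquad\hat c\ge\psi(|\mathcal C|/n).$$
*If no subject is censored before the last failure, then $\Delta=0$ and*
$$1-\hat c\le\beta_1(1-c_{\rm KM}),\qquad\hat c\ge c_{\rm KM}-\alpha,\qquad\hat c\ge c_{\rm KM}^{\gamma}.$$

The formulation in [5] takes cured subjects to be distinguishable and lets only susceptible subjects be censored. Under that convention $\mathcal C$ contains all cured subjects. The bound $\psi(|\mathcal C|/n)$ is then at least $\psi$ of the sample cure proportion, whatever the censoring mechanism.

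The theorem also applies to whole survival curves. Take any risk scores $e^{\eta_i}$ with Breslow estimator $\hat\Lambda$. For $t\ge s_1$, the vector $(e^{\eta_i}\hat\Lambda(t))$ is a fit to the data censored at $t$. Hence, simultaneously for all $t$,
$$\frac1n\sum_i\exp\{-e^{\eta_i}\hat\Lambda(t)\}\ge\psi\{\hat S_{\rm KM}(t)-\Delta\}.$$

### 2.4. Asymptotic properties

Now let $(\mathbf x_i,T_i,C_i)$ be independent copies of $(X,T,C)$, with $C$ finite, $t_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. We use the following conditions.

* **A1.** For some finite $\tau$, $T\in(0,\tau]\cup\{\infty\}$. Also $c=P(T=\infty)>0$ and $P(T\le C)>0$.
* **A2.** The vector $(\log\hat\theta_i)$ lies in a linear subspace of $\mathbb R^n$ that contains the constants and is determined by the covariates and independent randomization. Its dimension is at most a nonrandom $k_n$, where $\epsilon_n=(k_n\log n/n)^{1/2}\to0$.
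* **A3.** $C$ is independent of $(X,T)$, and $P(C>\tau)>0$.
* **A4.** $P(C>\tau\mid X,T=\infty)\ge q$ almost surely, for a constant $q\in(0,1]$.

Condition A1 is the usual cure threshold. Condition A2 holds for the low-rank splines of [16] that are used in [5], for which $k_n=O(n^{2/9})$ in the cubic case. It restricts neither $\lambda$ nor the size of $\hat\eta$. Condition A4 is an alternative to A3 that allows informative censoring.

**Theorem 2.2** *Assume A1 and A2.*

(a) *Under A3, $\hat c\ge\psi(c)-O_p(\epsilon_n)$.*

(b) *Under A4, $\hat c\ge\psi_q(c)-O_p(\epsilon_n)$. In particular, $1-\hat c\le\beta_q(1-c)+O_p(\epsilon_n)$.*

Note that the limiting bound in (a) does not depend on the amount of censoring.

### 2.5. Sharpness

So far we have used only (3), while an actual estimator also optimizes over $\eta$. The next theorem shows that this optimization imposes no further restriction under A1–A3. The cubic smoothing spline fit $\hat c_\lambda$ is obtained from (2) with $J(\eta)=\int_0^1(\eta'')^2$.

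**Theorem 2.3** *Let $c_0\in(0,1)$, $c_1\in[\psi(c_0),1]$ and $\varepsilon>0$. There is a distribution satisfying A1 and A3, with $X$ taking finitely many values in $[0,1]$ and $|c-c_0|<\varepsilon$, for which the following holds almost surely. For all large $n$, the cubic smoothing spline fit exists for every $\lambda>0$, and*
$$\sup_{\lambda>0}|\hat c_\lambda-c_1|<\varepsilon.$$

Condition A2 is automatic when $X$ takes finitely many values. Thus, under A1–A3, the pairs of true and fitted cure fractions that can be approached in large samples are exactly those with $\psi(c)\le\hat c\le1$. No rule for choosing $\lambda$ makes this region smaller.

The examples in Theorem 2.3 use heavy censoring. For the linear fit, which is the case $\lambda=\infty$ of the cubic spline, the lower boundary is approached without it.

**Theorem 2.4** *Consider the linear fit with a scalar covariate, and let $\varepsilon>0$.*

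(a) *For each $c_0\in(0,1)$ there is a distribution satisfying A1, with $P(C>\tau)=1$ and $|c-c_0|<\varepsilon$, under which $\hat c$ converges almost surely to a limit within $\varepsilon$ of $\psi(c_0)$.*

(b) *For each $q\in(0,1]$ there is a distribution satisfying A1 and A4, with $C$ and $T$ independent given $X$, under which $(1-\hat c)/(1-c)$ converges almost surely to a limit larger than $\beta_q-\varepsilon$.*

Hence the curve $\psi$ and the three constants in Theorem 2.1 are best possible, and so is $\beta_q$ in Theorem 2.2.

### 2.6. Saturated fits

A fully flexible covariate effect does improve the bound when follow-up is complete. Call a fit *saturated* if $\hat\theta_i$ depends only on $\mathbf x_i$ and
$$\sum_{i:\,\mathbf x_i=\mathbf x}\{\delta_i-\hat\theta_i\hat F(t_i)\}=0\quad\text{for each observed }\mathbf x,\tag{8}$$
where $\hat F$ has jumps $d_j/W_j$. These are the score equations of (2) for a categorical covariate with $\lambda=0$.

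**Theorem 2.5** *Suppose that no subject is censored before the last failure. Then a saturated fit satisfies $\hat c\ge c_{\rm KM}-1/20$. If there are also no tied failure times, then $\hat c\le c_{\rm KM}+(1+1/n)/(2e)$.*

We do not claim that these two bounds are sharp.

## 3. Numerical Illustrations

Smoothing alone can produce a sizeable discrepancy. Take two groups of equal size with complete follow-up. Everyone in the first group fails, at distinct times, and everyone in the second is cured, so $c_{\rm KM}=0.5$. Use the penalty of [5] for a nominal covariate, which here is $(\log r)^2/2$ for a fitted hazard ratio $r$. As $\lambda$ decreases from infinity to zero, $r$ increases from one to infinity.

In the large-sample limit, (3) gives $\hat\theta=\log(1+r)$ in the first group. Therefore
$$\hat c=\tfrac12\{(1+r)^{-1}+(1+r)^{-1/r}\}.$$

| $r$ | 1 | 2 | 5 | 20 | $\infty$ |
|---|---|---|---|---|---|
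| $\hat c$ | 0.500 | 0.455 | 0.433 | 0.453 | 0.500 |

The fit is exact at both ends of the smoothing path and almost seven percentage points too low in between. By Theorem 2.1, no covariate structure or penalty can push this gap beyond $\alpha$, or about eleven points. The largest gap $c-\psi(c)$ occurs at $c\approx0.41$, where $\psi(c)\approx0.30$.

For dependent censoring, (4) shows that $\beta_q$ is the root $\beta>1$ of
$$\int_0^1\frac{dy}{\beta-1+y-y\log y}+\frac{1-q}{q\beta}=1.$$
It equals $1.5$ at $q\approx0.82$ and $2$ at $q\approx0.55$.

## 4. Discussion

Under the conditions of Theorem 2.2(a), a promotion time fit cannot understate the overall cure fraction by much more than eleven percentage points in large samples, even if the model is false and the smoothing is poor. There is no corresponding protection against overstatement. By Theorem 2.3, heavy independent censoring allows a fitted cure fraction near one when the true fraction is near zero, although follow-up is sufficient.

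The distributions that produce these extremes are artificial, and the theorems say nothing about typical errors. Still, $\hat c$, $c_{\rm KM}$ and $\Delta$ are easy to compute, and we suggest reporting them with the fitted cure curves. Checking for common trends across models, as recommended in [5], does not check their level.

Three questions remain open. One is to find the best constants for saturated fits. Another is whether likelihood fits approach the whole curve $\psi_q$ when $q<1$; we have shown this only for the ratio constant. The third is to find the analogue of $\psi$ for the transformation models of [4].

## Appendix: technical proofs

### A.1. Proof of Lemma 2.1

Fix $h>0$ and write $a=a(h)$. Let $H$ be the inverse of $y\mapsto\int_0^ydz/\{a+g(z)\}$ on $[0,\infty)$. Then $H$ is increasing, with
$$H(0)=0,\qquad H(1)=h,\qquad H'=a+g(H).$$
By the definition of $g$, we have $H'-\theta H\le a+e^{-\theta}$ for all $\theta\ge0$.

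**(a)** Put $\Lambda(u)=\int_0^{u\wedge1}f/w$. Fubini's theorem gives
$$E\{\Theta H(\Lambda(U))\}=\int_0^1w(u)H'(\Lambda(u))\,d\Lambda(u)=E\{H'(\Lambda(U));\,U<\infty\}.$$
Therefore
$$H(B)\,E(\Theta;\,U=\infty)=E\{H'(\Lambda(U))-\Theta H(\Lambda(U));\,U<\infty\}\le E(a+e^{-\Theta};\,U<\infty).$$
Since $H(B)\ge h$, this proves (6). Substituting $h\Theta\ge g(h)-e^{-\Theta}$ on the left of (6) gives $Ee^{-\Theta}\ge c\,g(h)-(1-c)a$. Now take the supremum over $h$.

**(b)** Let $\xi(u)=\{-\log H(u)\}_+$. For $u>0$ we have $H''=\xi H'$ and $H'-\xi H=a+e^{-\xi}$. Differentiating $1/H'$ and $H/H'$ therefore gives, for every $h>0$,
$$\int_u^1\frac{\xi}{H'}+\frac1{H'(1)}=\frac1{H'(u)},\qquad\int_0^1\frac{a+e^{-\xi}}{H'}=\frac h{H'(1)}.\tag{9}$$

Now take $h<1$. Let $U$ have density $K/H'$ on $(0,1)$ and mass $c_h=K/\{H'(1)\log(1/h)\}$ at infinity, where $K$ makes the total mass one. Put $\Theta=\xi(U\wedge1)$. The first identity in (9) gives $w=f$, so $B=1$. The second gives
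$$Ee^{-\Theta}=c_hh\log(1/h)-(1-c_h)a+c_hh=c_h\,g(h)-(1-c_h)a.$$
This is at most $\psi(c_h)$ by (5) and at least $\psi(c_h)$ by part (a). Hence
$$Ee^{-\Theta}=\psi(c_h)=c_h\,g(h)-(1-c_h)a(h).\tag{10}$$

It remains to show that $c_h$ takes every value in $(0,1)$. We have
$$\frac{1-c_h}{c_h}=\log(1/h)\,\{a+g(h)\}\int_0^h\frac{dy}{\{a+g(y)\}^2}.$$
This is continuous in $h$ and tends to zero as $h\uparrow1$. By (4) and the monotonicity of $g$ it is at least $\log(1/h)$, so it tends to infinity as $h\downarrow0$.

**(c)** The first two bounds follow by taking $h=1$ and $h=h_0$ in (5). By (10), $1-\psi(c_h)\ge\{1+a(h)\}(1-c_h)$, and letting $h\uparrow1$ shows that $\beta_1$ is sharp. Also by (10), $\psi(c_{h_0})=c_{h_0}-\alpha$.

The third bound is clear for $c\in\{0,1\}$. Otherwise use the population in (b), write $m=\psi(c)>0$, and let $S(u)=P(U\ge u)$. We may assume $m<c$. Jensen's inequality, conditional on $U\ge u$, gives $w(u)\ge S(u)\log\{S(u)/m\}$. Hence
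$$1=B\le\int_c^1\frac{ds}{s\log(s/m)}=\log\frac{\log(1/m)}{\log(c/m)},$$
which rearranges to $m\ge c^\gamma$.

For sharpness, put $y=\log(1/c)$ and
$$\vartheta(v)=\begin{cases}1+\gamma y+\log(1-v),&v<1-c,\\(\gamma-1)y,&v\ge1-c.\end{cases}$$
The population $(\vartheta,c)$ has $w(v)=(1-v)\{\gamma y+\log(1-v)\}$ for $v\le1-c$. So $B=\log\{\gamma/(\gamma-1)\}=1$, and part (a) gives
$$\psi(c)\le\int_0^1e^{-\vartheta}=c^\gamma(1+y/e).$$
Letting $c\downarrow0$ shows that $\gamma$ cannot be decreased. □

### A.2. Proof of Theorem 2.1

**The first bound.** We may assume $c'=c_{\rm KM}-\Delta>0$. Let $\vartheta$ take the values $\hat\theta_i$, in decreasing order, on consecutive intervals of length $1/n$. With $M(z)=|\{i:\hat\theta_i>z\}|/n$,
$$w(v)=\int_v^1\vartheta=\int_0^\infty\{M(z)-v\}_+\,dz.$$
Put $v_j=1-\hat S_j+\Delta$. The definition of $\Delta$ gives
$$\hat S_{j-1}\frac{|\{i\in R_j:\hat\theta_i>z\}|}{|R_j|}\ge\{M(z)-v_{j-1}\}_+.$$
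Integrating over $z$ yields $\hat S_{j-1}W_j/|R_j|\ge w(v_{j-1})$. Also $v_j-v_{j-1}=\hat S_{j-1}d_j/|R_j|$. Since $w$ is decreasing, (3) implies
$$1=\sum_j\frac{d_j}{W_j}\le\sum_j\frac{v_j-v_{j-1}}{w(v_{j-1})}\le\int_0^{1-c'}\frac{dv}{w(v)}.$$
Lemma 2.1(a), applied to $(\vartheta,c')$, gives $\hat c\ge\psi(c')$.

If nobody is censored before $s_N$, then $\hat S_{j-1}=|R_j|/n$ and so $\Delta=0$. The last three inequalities of the theorem then follow from (7).

**The second bound.** We show that for every data set and every $h>0$,
$$h\sum_{i\in\mathcal C}\hat\theta_i\le\sum_{i:\,\delta_i=1}\{a(h)+e^{-\hat\theta_i}\}.\tag{11}$$
This is trivial if $\mathcal C$ is empty. Otherwise list the failures in time order, followed by the members of $\mathcal C$, and let $n'$ be the length of the list. Let $\vartheta$ take the listed values $\hat\theta_i$ on consecutive intervals of length $1/n'$.

The failures at $s_j$ occupy an interval of length $d_j/n'$, on which $\int_v^1\vartheta\le W_j/n'$. By (3), the population $(\vartheta,|\mathcal C|/n')$ therefore has $B\ge1$, and (11) is (6) multiplied by $n'$.

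Now substitute $h\hat\theta_i\ge g(h)-e^{-\hat\theta_i}$ in (11). There are at most $n-|\mathcal C|$ failures, so taking the supremum over $h$ gives $\hat c\ge\psi(|\mathcal C|/n)$. □

### A.3. Proof of Theorem 2.2

Condition on all $(\mathbf x_i,T_i)$ and on the subspace in A2. The $C_i$ remain independent. Let $\mathcal A$ be the family of sets $\{i:\eta_i\le z\}$, with $(\eta_i)$ in the subspace and $z\in\mathbb R$. As the subspace contains the constants, $\mathcal A$ has Vapnik–Chervonenkis dimension at most $k_n$. Sauer's lemma gives $|\mathcal A|\le(n+1)^{k_n}$; see Section 2.6 of [17]. The full index set belongs to $\mathcal A$.

**(a)** Let $G(t)=P(C\ge t)$ and
$$Z=\max_{A\in\mathcal A}\ \max_{t\in\{T_1,\dots,T_n\},\,t\le\tau}\Big|\frac1n\sum_{i\in A}I(T_i\ge t)\{I(C_i\ge t)-G(t)\}\Big|.$$
By Hoeffding's inequality, $P(Z>y)\le2n(n+1)^{k_n}e^{-2ny^2}$. Hence $Z=O_p(\epsilon_n)$.

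Write $S_n(t)=|\{i:T_i\ge t\}|/n$. For $A\in\mathcal A$ and $\varphi=|A\cap R_j|/|R_j|$,
$$\varphi\{G(s_j)S_n(s_j)-Z\}\le\frac{|A\cap R_j|}n\le G(s_j)\frac{|A|}n+Z.$$
So $\varphi S_n(s_j)-|A|/n\le2Z/G(\tau)$, and
$$\Delta\le\frac{2Z}{G(\tau)}+\max_j|\hat S_{j-1}-S_n(s_j)|.$$

Under independent censoring, the Kaplan–Meier estimator is uniformly $\sqrt n$-consistent on $[0,\tau]$ whenever $P\{\min(T,C)>\tau\}>0$; see Section 3.9 of [17]. The same is true of $S_n$. Thus $\Delta=O_p(\epsilon_n)$ and $c_{\rm KM}=c+O_p(n^{-1/2})$. The claim follows from Theorem 2.1 because $\psi$ is Lipschitz.

**(b)** Let $D=\{i:T_i=\infty\}$ and $c_n=|D|/n$. For $i\in D$ put $q_i=P(C_i>\tau\mid\mathbf x_i,T_i)\ge q$. The same union bound gives
$$Z'=\max_{A\in\mathcal A}\Big|\frac1n\sum_{i\in D\setminus A}\{I(C_i>\tau)-q_i\}\Big|=O_p(\epsilon_n).$$

Fix $h\le1/q$ and put $y_i=\{g(qh)-e^{-\hat\theta_i}\}_+$. Then $y_i\le\min(1,qh\hat\theta_i)$, and $\{i:y_i\le y\}\in\mathcal A$ for every $y$. Each $i\in D$ with $C_i>\tau$ belongs to $\mathcal C$. Writing $y_i=\int_0^1I(y_i>y)\,dy$, we obtain
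$$\frac hn\sum_{i\in\mathcal C}\hat\theta_i\ge\frac1{nq}\sum_{i\in D}I(C_i>\tau)y_i\ge\frac1n\sum_{i\in D}y_i-\frac{Z'}q\ge c_ng(qh)-\frac1n\sum_{i\in D}e^{-\hat\theta_i}-\frac{Z'}q.$$
The observed failures lie outside $D$, so combining this with (11) gives
$$\hat c\ge c_ng(qh)-(1-c_n)a(h)-Z'/q.$$
Take the supremum over $h$ and use $c_n=c+O_p(n^{-1/2})$. The choice $h=1/q$ gives the ratio bound. □

### A.4. Proof of Theorem 2.3

Profiling $F$ and the intercept out of (2) leaves $L_n(\eta)+\lambda J(\eta)$, up to a constant, where
$$L_n(\eta)=-\frac1n\sum_i\delta_i\{\eta(x_i)-\log w_{n,\eta}(t_i)\},\qquad w_{n,\eta}(t)=\frac1n\sum_le^{\eta(x_l)}I(t_l\ge t).$$
The function $L_n$ is convex and is unchanged by adding a constant to $\eta$. For a minimizer $\eta$, the fit is
$$\hat\theta_i=B_n(\eta)e^{\eta(x_i)},\qquad B_n(\eta)=\frac1n\sum_i\frac{\delta_i}{w_{n,\eta}(t_i)}.\tag{12}$$

In this proof and the next, $X$ takes finitely many values, $\tau=2$, and $P\{\min(T,C)>2\}>0$. We identify $\eta$ with its vector of values. By the Glivenko–Cantelli theorem and the strong law, $L_n$ and $B_n$ converge almost surely to their population versions, uniformly on compact sets.

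**Step 1: a target population.** Among populations with $P(U=\infty)=c_0$, consider $m=E\exp(-B\Theta)$. For fixed $U$, this is continuous under $L^1$ convergence of $\Theta$, because $w$ converges uniformly and is bounded away from zero.

The population of Lemma 2.1(b) has $m=\psi(c_0)$, and a constant $\Theta$ has $m=c_0$. Convex combinations of these two choices of $\Theta$ give all intermediate values. Next, let $\Theta$ be independent of $U$, equal to $p^{-2}$ with probability $p$ and to $1$ otherwise. Then $B=\log(1/c_0)/E\Theta$, and $m$ moves continuously from $c_0$ towards $1$ as $p$ decreases from $1$ to $0$.

By approximation and rescaling, we can thus find a population with $\Theta$ nonconstant and finitely valued, $B=1$, and $|Ee^{-\Theta}-c_1|<\varepsilon/2$.

**Step 2: the distribution.** Let $X\in[0,1]$ be an increasing affine function of $\log\Theta$. Then $\eta^\circ(X)=\log\Theta$ defines a linear function, so $J(\eta^\circ)=0$. Given $(\Theta,U)$, let $T'$ be exponential with rate $\rho\Theta$. Put $T=T'$ if $T'\le1$, and $T=1+U$ otherwise. Independently, let $C=3$ with probability $q$ and $C=1$ otherwise. Conditions A1 and A3 hold, and $c\to c_0$ as $\rho\to0$.

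Write $w_\eta(t)=E(e^{\eta(X)};\,T\ge t)$. The censoring probabilities cancel in the limit of $B_n$, so
$$B_n(\eta^\circ)\to\int_0^2\frac{P(T\in dt)}{w_{\eta^\circ}(t)}=\rho+\int_0^1\frac{E(e^{-\rho\Theta};\,U\in du)}{E(\Theta e^{-\rho\Theta};\,U\ge u)}.\tag{13}$$
This limit does not depend on $q$, and it tends to $B=1$ as $\rho\to0$.

**Step 3: locating all the minimizers.** Up to a constant, the limit of $L_n$ is $L^{(1)}+qL^{(2)}$, where
$$L^{(l)}(\eta)=-E\{\eta(X)-\log w_\eta(T);\ l-1<T\le l\}.$$
Neither $L^{(l)}$ depends on $q$.

Given $T=t\le1$, the law of $X$ is proportional to $e^{\eta^\circ(x)}P(X=x,T\ge t)$. Hence $L^{(1)}(\eta)-L^{(1)}(\eta^\circ)$ is an integral of Kullback–Leibler divergences between this law and its analogue with $\eta$. It is positive unless $\eta-\eta^\circ$ is constant.

Normalize $\eta$ by $\sum_x\{\eta(x)-\eta^\circ(x)\}=0$, and fix $\rho,r>0$. If $q$ is small enough, $L^{(1)}+qL^{(2)}$ exceeds its value at $\eta^\circ$ on the compact set $\|\eta-\eta^\circ\|_\infty=r$. Almost surely, the same holds for $L_n$ when $n$ is large. By convexity, $L_n(\eta)>L_n(\eta^\circ)$ whenever $\|\eta-\eta^\circ\|_\infty\ge r$.

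Since $J\ge0=J(\eta^\circ)$, the minimization of $L_n+\lambda J$ can be restricted to $\|\eta-\eta^\circ\|_\infty\le r$, for all $\lambda$ at once. A minimizer exists, because the least value of $J$ with given function values is attained by a natural spline and is a quadratic form in those values. By (12), every minimizer satisfies
$$e^{-2r}\le\frac{\hat\theta_i}{B_n(\eta^\circ)e^{\eta^\circ(x_i)}}\le e^{2r}\quad\text{for all }i.$$
Choose $\rho$ and $r$ small, and then $q$. The conclusion follows from (13), Step 1 and the strong law. □

### A.5. Proof of Theorem 2.4

**A common construction.** Fix $q$ and a population with $\Theta$ nonconstant and finitely valued. Put $Y=\log\Theta$. Let $\omega=q$ if $U=\infty$ and $\omega=1$ otherwise, and define
$$B_q=\int_0^1\frac{f(u)\,du}{E(\omega\Theta;\,U\ge u)},\qquad\bar y(u)=\frac{E(\omega\Theta Y;\,U\ge u)}{E(\omega\Theta;\,U\ge u)},\qquad\sigma=E\{Y-\bar y(U);\,U<\infty\}.$$
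Suppose that $\sigma>0$.

With probability $1-\rho$, draw a subject from this population and set $X=Y$ and $T=1+U$. With probability $\rho$, set $X=x_0$ and draw $T$ uniformly on $(0,1)$. Set $C=3$, except that a cured subject has $C=1$ with probability $1-q$. Conditions A1 and A4 hold.

For $\eta(x)=bx$, the limit of $-L_n$ is strictly concave in $b$. Its derivative at $b=1$ is
$$(1-\rho)\sigma+\int_0^\rho\frac{(1-\rho)E\{\Theta(x_0-Y)\}}{ze^{x_0}+(1-\rho)E\Theta}\,dz.$$
For small $\rho$ this is positive at $x_0=\min Y$. It is continuous in $x_0$ and tends to $-\infty$ as $x_0\to-\infty$. Choose $x_0<\min Y$ at which it vanishes.

By concavity, the estimated slope converges almost surely to one. The factor $B_n$ in (12) then converges to a number between $B_q$ and $B_q+\rho/\{(1-\rho)E\Theta\}$. Consequently, as $\rho\to0$,
$$c\to P(U=\infty),\qquad\lim_{n\to\infty}\hat c\ \to\ E\exp(-B_q\Theta).\tag{14}$$

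**(a)** Take $q=1$ and the population of Lemma 2.1(b) with cure fraction $c_0$. Approximate $\Theta$ in $L^1$ by a positive, nonconstant, finitely valued, nonincreasing function of $U$. Then $Y\ge\bar y(U)$ on $\{U<\infty\}$, and the inequality is strict with positive probability. So $\sigma>0$, and (14) together with the continuity in Step 1 of §A.4 proves the claim.

**(b)** Take $h=1/q$, with $H$ and $\xi$ as in §A.1. Let $\tilde\xi$ be a positive, finitely valued approximation to $\xi$ in $L^1(0,1)$. For small $K>0$, let $U$ have density $K/H'$ on $(0,1)$ and mass $c_K=1-K\int_0^11/H'$ at infinity. Put $\Theta=\tilde\xi(U)$ if $U<\infty$, and $\Theta=hK/\{c_KH'(1)\}$ otherwise. Then
$$E(\omega\Theta;\,U\ge u)=K\Big\{\int_u^1\frac{\tilde\xi}{H'}+\frac1{H'(1)}\Big\}.$$
So $B_q$ does not depend on $K$, and by (9) it tends to one as $\tilde\xi\to\xi$.

The share of the cured subjects in this expectation does not depend on $K$ either, and it is bounded away from zero in $u$. Their value of $Y$ tends to $-\infty$ as $K\to0$. For small $K$ we therefore have $\sigma>0$, and the cured subjects have a covariate value of their own. The latter makes $C$ and $T$ independent given $X$ in the construction above.

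Finally, as $K\to0$,
$$\frac{1-E\exp(-B_q\Theta)}{1-c_K}\to\frac{\int_0^1(1-e^{-B_q\tilde\xi})/H'+B_qh/H'(1)}{\int_0^11/H'}.$$
By the second identity in (9), this tends to $1+a(h)=\beta_q$ as $\tilde\xi\to\xi$. Choose $\tilde\xi$, then $K$, then $\rho$, and apply (14). □

### A.6. Proof of Theorem 2.5

Write $F_i=\hat F(t_i)$ and $\hat F(s_0)=0$. Every censored subject has $F_i=1$. Summation by parts gives
$$\sum_i\hat\theta_iF_i^2=\sum_jW_j\{\hat F(s_j)^2-\hat F(s_{j-1})^2\}=\sum_jd_j\{2\hat F(s_j)-\hat p_j\}.$$
Hence
$$\sum_i(2\delta_iF_i-\hat\theta_iF_i^2)=\sum_jd_j\hat p_j.\tag{15}$$
The right side is positive, and equals one if there are no ties.

Consider a covariate group with fitted value $\theta$ and failure proportion $\pi$. By (8), the group mean of $F_i$ is $\pi/\theta$. This mean lies between $1-\pi$ and $1$, so
$$\frac\theta{1+\theta}\le\pi\le\min(\theta,1).$$
The group mean of $\delta_iF_i$ is $\mu=\pi/\theta-1+\pi$. The group mean of $F_i^2$ is at most $\pi/\theta$, and by Jensen's inequality it is at least $1-\pi+\mu^2/\pi$. So the group mean $Q$ of the summand on the left of (15) satisfies
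$$\pi-2+\frac{2\pi}\theta\le Q\le\theta+\frac\pi\theta-\frac\theta\pi.\tag{16}$$

**The lower bound.** The difference $c_{\rm KM}-\hat c$ is the size-weighted average of $1-\pi-e^{-\theta}$ over the groups. By (15), adding $Q/4$ to each term can only increase this average. By (16), it suffices to show that
$$\Phi=1-\pi-e^{-\theta}+\frac14\Big(\theta+\frac\pi\theta-\frac\theta\pi\Big)\le\frac1{20}.$$
Note that $\partial\Phi/\partial\pi=-1+1/(4\theta)+\theta/(4\pi^2)$.

*Case $\theta\le1/2$.* The derivative is nonnegative for $\pi\le\theta$. Hence
$$\Phi\le1-e^{-\theta}-\tfrac34\theta\le\tfrac14-\tfrac34\log\tfrac43<0.035.$$

*Case $\theta\ge4$.* The derivative is nonnegative for $\pi\le1$, so $\Phi\le1/(4\theta)-e^{-\theta}$. This is at most $1/20$ for $\theta\ge5$. On $[4,5]$ the same bound follows from $1/(4\theta)\le(9-\theta)/80$ and $e^{-\theta}\ge e^{-4}(5-\theta)\ge(5-\theta)/80$.

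*Case $1/2\le\theta\le4$.* The arithmetic–geometric mean inequality gives
$$\Phi-\tfrac1{20}\le\phi(\theta)-e^{-\theta},\qquad\phi(\theta)=\tfrac{19}{20}+\tfrac14\theta-\sqrt{\theta-\tfrac14}.$$
At $\theta=0.5,1,1.5,\dots,4$, the values of $e^\theta\phi(\theta)$ are respectively below
$$0.95,\quad0.91,\quad0.93,\quad0.94,\quad0.92,\quad0.84,\quad0.74,\quad0.74.$$
On each interval between consecutive grid points, take the tangent to $e^{-\theta}$ at the midpoint. At both endpoints it exceeds $0.96e^{-\theta}$, since $\frac54e^{-1/4}$ and $\frac34e^{1/4}$ exceed $0.96$. The convex function $\phi$ therefore lies below this tangent on the whole interval, and hence below $e^{-\theta}$.

**The upper bound.** Put $\kappa=1/(2e)$. Without ties, (15) shows that $\hat c-c_{\rm KM}-\kappa/n$ is the weighted average of $e^{-\theta}-1+\pi-\kappa Q$. By (16), it suffices to show that
$$e^{-\theta}-1+\pi-\kappa(\pi-2+2\pi/\theta)\le\kappa.$$
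The left side is affine in $\pi$, so we check the endpoints of its range.

* At $\pi=\theta/(1+\theta)$ it equals $e^{-\theta}-1/(1+\theta)+\kappa\pi$, which is at most $\kappa$.
* At $\pi=\theta\le1$ it equals $e^{-\theta}-1+(1-\kappa)\theta$. This is convex in $\theta$, with values $0$ at $\theta=0$ and $\kappa$ at $\theta=1$.
* At $\pi=1$ it equals $\kappa+e^{-\theta}-1/(e\theta)$, which is at most $\kappa$ because $\theta e^{-\theta}\le1/e$. □
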